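# WORST-CASE OBSERVATION AND SAMPLING ERROR IN SPARSE SUPPORT RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise can corrupt a sparse signal before it is projected (observation error) or afterwards (sampling error). For random noise and undersampled signals, the first is known to be milder. We ask how much bounded worst-case noise the best sampling matrix can tolerate while still determining the support of every $k$-sparse signal in $\mathbb R^n$. For $\ell_\infty$ bounded noise at a fixed sampling rate, the ordering reverses by a polynomial factor. The tolerance is of order $k^{-1/2}$ for observation error, but it is $k^{-o(1)}\min\{1,\sqrt n/k\}$ for sampling error, and is attained by $\ell_1$-minimization. For $\ell_2$ bounded noise of either type and $k\ge n^\theta$, the customary $k\log(n/k)$ samples are not needed: $\mathcal O(k\log(n/k)/\log\log(n/k))$ samples give the optimal order of tolerance. We also prove that $k(\log(n/k))^{1/2-o(1)}$ samples are necessary.

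*Index Terms*— compressed sensing, support recovery, bounded noise, quantization, $\ell_1$-minimization

## 1. INTRODUCTION

The basic results of compressed sensing [1, 2] show that a $k$-sparse signal $x\in\mathbb R^n$ can be estimated stably from $m=\mathcal O(k\log(n/k))$ linear samples. Motivated by sensor networks, Reeves and Gastpar [3] distinguished noise that enters at the sensors from noise added to the projections. For random noise, known support and $m<n$, they showed that the former causes less distortion. They also asked how the dimensions and the noise level must scale if the support is to be recovered under non-stochastic bounded noise. Their sufficient condition requires the noise to decrease like $1/\sqrt n$.

Later work has treated each type of noise further. Observation noise that is independent of the matrix is studied in [4, 5], and its worst-case version underlies the analog codes of [6]. Bounded sampling noise models quantization and is studied in [2, 7]. Oblivious and adaptive models of entrywise estimation are separated in [8]. For worst-case $\ell_\infty$ bounded sampling noise at a fixed rate $m/n$, the restricted isometry bound of [2] tolerates a level of order $n^{-1/2}$, or $k^{-1/2}$ if it is applied in blocks. We know of no better published guarantee.

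In this paper we optimize over all matrices and all decoders, for both types of noise.

In Section 2, we consider $\ell_\infty$ bounded noise at a fixed sampling rate. For $k=n^\theta$ with $0<\theta<1$, the largest tolerable levels of sampling and observation noise are

$$b_s=n^{-\max\{0,\,\theta-1/2\}+o(1)},\qquad b_o\asymp n^{-\theta/2}.$$

Thus $\sqrt n$ nonzero entries can be located even when every sample is corrupted adversarially at an almost constant level. Above this transition we determine $b_s$ up to a constant factor.

In Section 3, we consider $\ell_2$ bounded noise. Here the question is how small a dimension admits $n$ unit vectors, each far from the span of any $k$ others. For coefficients in $\{0,1\}$ or another bounded set of integers, the analogous objects are Euclidean superimposed codes, which need dimension of order $k\log n/\log k$ [9, 10, 11]. This is $\mathcal O(k)$ when $k\ge n^\theta$. We show that for real coefficients the answer is neither of order $k$ nor of order $k\log(n/k)$.

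### 1.1. Sampling Model

A signal $x\in\mathbb R^n$ has support $K$ with $|K|\le k$, and $|x_i|\ge1$ for $i\in K$. It is observed through one of the models

$$y_s=\Phi x+w_s,\qquad y_o=\Phi(x+w_o).\tag{1}$$

The rows of the $m\times n$ matrix $\Phi$ have Euclidean norm at most one, which corresponds to the normalization of [3]. The noise is any vector with $\|w\|_p\le b$, where $p=\infty$ or $p=2$.

We write $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural, and $c,C$ denote positive constants that may change between lines.

**Definition 1.** *The tolerance of $\Phi$ is the supremum of the levels $b$ at which the samples determine $K$ for every admissible signal and noise. It is zero if there is no such level.*

Define $\mathcal N(v)=\|\Phi v\|_p$ for sampling noise, and $\mathcal N(v)=\min\{\|w\|_p:\Phi w=\Phi v\}$ for observation noise.

**Lemma 1.** *If $v$ is $k$-sparse and some $v_i=1$, then the tolerance is at most $\mathcal N(v)/2$. If $\mathcal N(v)\ge2\beta\|v\|_\infty$ for all $2k$-sparse $v$, then the tolerance is at least $\beta$.*

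*Proof.* Let $x'$ equal $1+\|v\|_\infty$ on $\operatorname{supp}(v)\setminus\{i\}$ and zero elsewhere. Then $x'$ and $x'+v$ are admissible and have different supports. Opposite noise vectors of size $\mathcal N(v)/2$ make their samples equal.

For the second claim, the difference of two confusable signals with different supports satisfies $\|v\|_\infty\ge1$ and $\mathcal N(v)\le2b$. □

## 2. RECOVERY OF K WITH $\ell_\infty$ BOUNDED NOISE

In this section, $m=\lfloor\rho n\rfloor$ for a fixed $\rho\in(0,1)$, and constants may depend on $\rho$. Let $b_s$ and $b_o$ be the suprema of the two tolerances over all $\Phi$. For sampling noise we use the estimate

$$\hat x\in\arg\min\|z\|_1\quad\text{s.t.}\quad\|\Phi z-y_s\|_\infty\le b.\tag{2}$$

Our matrix has two parts. The first controls the total error. It uses the expander argument of [12], keeping only the rows adjacent to the largest entries.

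**Lemma 2.** *There is $c_0>0$ such that, for $1\le k\le c_0n$, some matrix $F$ with at most $m/2$ rows, each of norm at most $C$, satisfies*

$$\|h\|_1\le8k\|Fh\|_\infty$$

*whenever $\|h_{K^c}\|_1\le\|h_K\|_1$ for some $|K|\le k$.*

*Proof.* For $c_0$ small enough, there is a bipartite graph with $n$ left vertices, $\lfloor m/4\rfloor$ right vertices and left degree $d\le C$, in which every left set $S$ with $|S|\le2c_0n$ has at least $7d|S|/8$ neighbors [13, Ch. 13]. Split the right vertices into pieces of degree at most $\lceil4dn/m\rceil$. This preserves expansion and leaves at most $m/2$ right vertices. Let $F$ be the resulting adjacency matrix.

Sort the entries of $h$ by decreasing magnitude into blocks $S_0,S_1,\dots$ of size $k$. For each neighbor of $S_0$, call its edge to the earliest entry *leading* and its other edges *repeated*. Give an edge at entry $j$ the weight $|h_j|$.

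For $j\le k$, the first $j$ entries have at most $dj/8$ repeated edges. By partial summation, the repeated edges from $S_0$ weigh at most $d\|h_{S_0}\|_1/8$.

For $l\ge1$, expansion of $S_0\cup S_l$ shows that $S_l$ has at most $dk/4$ repeated edges. Each weighs at most $\|h_{S_{l-1}}\|_1/k$. Summing over the at most $dk$ neighbors of $S_0$, and using $\|h_{S_0}\|_1\ge\|h\|_1/2$, gives

$$dk\|Fh\|_\infty\ge\tfrac{3d}4\|h_{S_0}\|_1-\tfrac d4\|h\|_1\ge\tfrac d8\|h\|_1.\qquad\square$$

The second part estimates each entry from a few samples. Using few samples collects little noise, but leaves interference from the other entries. We therefore take further samples of this interference and subtract it. Each repetition reduces the interference geometrically.

**Lemma 3.** *Let $q$ be a power of two, $2\le J\le q$, $t\ge1$ and $n_0=(Jq^2)^t$. There is a $(tn_0/J)\times n_0$ matrix $A$, with rows of norm at most $J^{t/2}$, such that every $h\in\mathbb R^{n_0}$ obeys*

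$$\|h\|_\infty\le t\sqrt q\,\|Ah\|_\infty+q^{-t}\|h\|_1.\tag{3}$$

*Proof.* We start from the mutually unbiased bases of [14]. Choose $J$ directions in the plane $\mathbb F_q^2$. For each direction, place the columns of a normalized $q\times q$ Hadamard matrix on each of the $q$ parallel lines. This gives $J$ orthonormal bases of $\mathbb R^{q^2}$ whose vectors have $\ell_1$ norm $\sqrt q$. Nonparallel lines meet once, so vectors from different bases have inner product $\pm1/q$.

Let $B$ have these $Jq^2$ vectors as columns, and put $E=I-B^TB$. The rows of $B$ have norm $\sqrt J$. The rows of $E$ have norm $\sqrt{J-1}$, and its entries are at most $1/q$ in magnitude. For $l=1,\dots,t$, define

$$A_l=E^{\otimes(l-1)}\otimes B\otimes I^{\otimes(t-l)},\qquad \Lambda_l=I^{\otimes(l-1)}\otimes B^T\otimes I^{\otimes(t-l)}.$$

Stacking the $A_l$ gives a matrix $A$ with the stated size and row norms. Since $B^TB=I-E$, the following sum telescopes:

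$$\sum_{l=1}^t\Lambda_lA_l=I-E^{\otimes t}.$$

Hence $h=\sum_l\Lambda_lA_lh+E^{\otimes t}h$. Each row of $\Lambda_l$ has $\ell_1$ norm $\sqrt q$, and each entry of $E^{\otimes t}$ is at most $q^{-t}$ in magnitude. □

For the converse we need to sparsify a vector while changing every sample only slightly. We use partial coloring, as in work on approximate Carathéodory theorems [15]. The result of Lovett and Meka [16] implies the following statement. If $v_r\in\mathbb R^M$ and $c_r\ge0$ satisfy $\sum_re^{-c_r^2/16}\le M/16$, then some $\xi\in[-1,1]^M$ has at least $M/2$ entries equal to $\pm1$ and obeys $|\langle\xi,v_r\rangle|\le c_r\|v_r\|$ for all $r$. (Their approximation parameter is removed by compactness.)

**Lemma 4.** *Suppose the columns of $\Phi$ have norm at most $\nu$. For every $u$ and $k\ge1$, there is a $(k-1)$-sparse $u'$, supported within the support of $u$, such that*

$$\|\Phi(u-u')\|_\infty\le368\,\nu\|u\|_1/k.$$

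*Proof.* If $k<64$, take $u'=0$. Otherwise, suppose $u$ has $N\ge k$ nonzero entries. Let $S$ index the $M=\lceil N/2\rceil$ smallest of them. Each has magnitude at most $\tau=2\|u\|_1/N$.

The vectors $v_r=(\Phi_{rj}u_j)_{j\in S}$ satisfy $\sum_r\|v_r\|^2\le M\tau^2\nu^2$. For the nonzero ones, put $c_r=23\tau\nu/\|v_r\|$. Then

$$\sum_re^{-c_r^2/16}\le\sum_r16/c_r^2\le M/32.$$

As $M\ge32$, we may also include the vector $(|u_j|)_{j\in S}$ with threshold zero.

Choose the sign of the resulting $\xi$ so that at least $M/4$ entries equal $-1$. Replace $u_j$ by $(1+\xi_j)u_j$ on $S$. This preserves $\|u\|_1$, leaves at most $7N/8$ nonzero entries, and changes each sample by at most $46\nu\|u\|_1/N$. Repeat until fewer than $k$ entries remain, and sum the geometric series. □

We can now compare the two types of noise.

**Theorem 1.** *Fix $\rho\in(0,1)$. Let $1\le k\le c_0n$, where $c_0=c_0(\rho)>0$ is sufficiently small. Then*

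$$e^{-C\sqrt{\log(2k)\log\log(16k)}}\,\min\Big\{1,\frac{\sqrt n}k\Big\}\le b_s\le C\min\Big\{\frac1{\log 2k},\frac{\sqrt n}k\Big\}.\tag{4}$$

*If $k\ge n^{1/2+\epsilon}$, then $b_s\asymp\sqrt n/k$, with constants depending on $\rho$ and $\epsilon$. The lower bounds are attained by thresholding (2) at $1/2$. In contrast, $b_o\asymp k^{-1/2}$.*

The estimate of $b_o$ is elementary and is included for comparison. Its converse uses the projection argument of [17].

*Proof of Theorem 1.*

*Achievability for sampling noise.* Fix an integer $t\ge1$, and put $\kappa=\min\{k,\sqrt n\}$ and $J=\lceil4tn/m\rceil$. We construct $\Phi$ so that the error $h=\hat x-x$ always satisfies

$$\|h\|_\infty\le(Ct)^{2t}\big(\kappa^{1/(2t)}+k/\kappa\big)\,b.\tag{5}$$

Include the normalized matrix $F/C$ of Lemma 2 in $\Phi$. Feasibility in (2) gives $\|\Phi h\|_\infty\le2b$, and minimality gives $\|h_{K^c}\|_1\le\|h_K\|_1$. Therefore $\|h\|_1\le Ckb$.

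Let $Q=\kappa^{1/t}/\sqrt J$. If $Q<2J$, then $\kappa\le(Ct)^{2t}$, and (5) already follows from $\|h\|_\infty\le\|h\|_1$.

Otherwise, take a power of two $q\in(Q/2,Q]$. Then $q\ge J$ and $n_0=(Jq^2)^t\le\kappa^2\le n$. Divide the coordinates into at most $2n/n_0$ blocks of length $n_0$, padding the last with zeros. Sample each block with the matrix $J^{-t/2}A$ of Lemma 3. This adds at most $2tn/J\le m/2$ rows. By (3),

$$\|h\|_\infty\le2t\sqrt q\,J^{t/2}b+(2\sqrt J)^t\,Ckb/\kappa,$$

which proves (5).

Thresholding finds $K$ when $\|h\|_\infty<1/2$. The choice $t=\lceil(\log 2k/\log\log16k)^{1/2}\rceil$ gives the lower bound in (4). If $k\ge n^{1/2+\epsilon}$, take $t=\lceil1/(4\epsilon)\rceil$ instead. Then $\kappa^{1/(2t)}\le k/\kappa$, so $b_s\ge c\sqrt n/k$.

*Converse for sampling noise.* Suppose $\Phi$ has tolerance $1/(2R)>0$. By Lemma 1, $\|v\|_\infty\le R\|\Phi v\|_\infty$ for all $k$-sparse $v$.

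Put $\gamma=(1-\rho)/2$ and discard the columns whose squared norm exceeds $1/\gamma$. Since $\|\Phi\|_F^2\le m$, the number $N$ of remaining columns satisfies $N-m\ge\gamma N$. We continue to call the matrix $\Phi$. Given any $v\in\mathbb R^N$, keep its largest entry and apply Lemma 4 to the rest. This yields

$$\|v\|_\infty\le R\|\Phi v\|_\infty+\mu\|v\|_1,\qquad\mu=CR/k.\tag{6}$$

The orthogonal projection $P$ onto $\ker\Phi$ has some diagonal entry $P_{ii}\ge\gamma$. The vector $v=Pe_i$ has $v_i=P_{ii}$ and $\|v\|_1\le\sqrt{nP_{ii}}$. Thus (6) gives $\mu\ge\sqrt{\gamma/n}$, that is, $R\ge ck/\sqrt n$.

It remains to show that $R\ge c\log2k$. The right side of (6) is the support function of the convex set

$$\{R\Phi^T\lambda+e:\ \|\lambda\|_1\le1,\ \|e\|_\infty\le\mu\}.$$

This set therefore contains every coordinate vector. Hence

$$I=R\Lambda\Phi+E,\tag{7}$$

where the rows of $\Lambda$ have $\ell_1$ norm at most one and $|E_{ij}|\le\mu$.

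Let $W$ be the diagonal matrix of the $\ell_1$ norms of the columns of $\Lambda$, so that $\operatorname{tr}W\le N$. Put $H=\Lambda W^\dagger\Lambda^T$. This matrix is positive semidefinite, has rank at most $m$, and has absolute row sums at most one. In particular, its eigenvalues lie in $[0,1]$.

With $T_d$ the Chebyshev polynomial, define the polynomial

$$f(u)=\frac{1-T_d(1-2u)}{2d^2u},\qquad\text{so that}\quad f(\sin^2\varphi)=\frac{\sin^2d\varphi}{d^2\sin^2\varphi}.$$

We have $f(0)=1$, and on $[0,1]$ we have $0\le f\le1$ and $uf(u)\le d^{-2}$. The absolute values of the coefficients of $f$ sum to at most $T_d(3)\le6^d$.

Consequently, $Z=f(H)$ has trace at least $N-m$ and absolute row sums at most $6^d$. Moreover,

$$\|Z\Lambda\|_F\le\|ZHZ\|^{1/2}(\operatorname{tr}W)^{1/2}\le\sqrt N/d.$$

Multiplying (7) by $Z$ and taking traces gives

$$\gamma N\le R\sqrt{Nm}/d+6^d\mu N.$$

For $d=\lceil\log_{36}2k\rceil$, this implies $\gamma\le R/d+CR/\sqrt k$. Hence $R\ge c\log2k$.

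*Observation noise.* For any $\Phi$, the projection onto its kernel has some $P_{ii}\ge1-\rho$. Then $v=Pe_i/P_{ii}$ is a kernel vector with $v_i=1$ and $\|v\|\le C$. Let $v'$ retain $v_i$ and the $k-1$ largest other entries. We have $\Phi v'=\Phi(v'-v)$ and $\|v'-v\|_\infty\le C/\sqrt k$. Lemma 1 gives $b_o\le C/\sqrt k$.

For the lower bound, take a block diagonal matrix whose blocks have rate at most $\rho$ and lengths between $C_1k$ and $2C_1k$. For a large integer $C_1$, Gaussian blocks $\Phi_0$ can be chosen with $\|\Phi_0\|\le3$ and $\|\Phi_0v\|\ge c\|v\|$ for all $2k$-sparse $v$ [13, Ch. 9]. For such $v$, the equation $\Phi v=\Phi w$ then implies $\|v\|_\infty\le C\sqrt k\|w\|_\infty$ on each block, and Lemma 1 applies. □

### 2.1. Interpretation of the Results

Inequality (5) does not use the lower bound on the nonzero entries. It therefore gives a uniform guarantee for quantized sampling. With step size $b$, every entry of every $k$-sparse signal is recovered to within $k^{o(1)}b$ as long as $k\le\sqrt n$.

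The choice of matrix is essential. In the Gaussian ensemble of [3], the entries of a column are $\mathcal O(\sqrt{\log n/n})$ with high probability. By Lemma 1, the sampling tolerance is no larger than this even when $k=1$.

The upper bound in (4) shows that some loss growing with $k$ is unavoidable. We have not determined its exact order below the transition.

## 3. RECOVERY OF K WITH $\ell_2$ BOUNDED NOISE

We now take $p=2$ and allow the sampling rate to vanish. Since some column has norm at most $\sqrt{m/n}$, the sampling tolerance is at most $\frac12\sqrt{m/n}$.

Every such converse also holds for observation noise. Indeed, orthonormalizing the rows does not change the observation tolerance, and afterwards $\mathcal N(v)=\|\Phi v\|$. We ask how many samples are needed to come within a constant factor of $\frac12\sqrt{m/n}$.

A packing argument produces sparse vectors close to the kernel, but all their entries may be small. We need such a vector with one large entry, and the next lemma provides it. Its potential function, which combines entropy with the log-determinant of a covariance, is in the spirit of stochastic localization [18].

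**Lemma 5.** *Let $a_1,\dots,a_N\in\mathbb R^m$ have norm at most one. Let $T$ be an integer with $1\le L\le T\le m$, and put $r=m/T$. If $N\ge m\exp(144L^3r^2)$, then some $a_i$ lies within distance*

$$CL^4r^{5/2}e^{-L/2}$$

*of the span of $8T$ of the other vectors. The constant $C$ is absolute.*

*Proof.* Set

$$\tau=L/T,\quad\gamma=e^{-L}/m,\quad\lambda=12\tau^2m,\quad\Delta=T\tau^2m=L^2r,\quad B=24L^3r^2.$$

After discarding vectors, we may assume that $N=\lceil me^{6B}\rceil$. For a probability vector $p$ on the indices, let $\bar a(p)$ be the mean of the $a_j$, and let $\Sigma(p)$ be their covariance plus $\gamma I$. Define

$$D(p)=\sum_jp_j\log(Np_j),\qquad\Psi(p)=D(p)+\lambda\log\det(\Sigma(p)/\gamma).$$

Both terms of $\Psi$ are nonnegative. Let $p^*$ minimize $\Psi$, with value $\Psi^*$. Comparing with the uniform distribution and using the arithmetic-geometric mean inequality gives

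$$D(p^*)\le\Psi^*\le\lambda m\log(1+e^L)\le B.$$

We will write a multiple of some $a_i$ as a combination of the means of two near-minimizers. We then show that every such mean has a sparse approximation.

*Step 1: two near-minimizers.* Put $u_j^*=a_j-\bar a(p^*)$. Call $j$ *good* if

$$Np_j^*\le e^{5B}\quad\text{and}\quad(u_j^*)^T\Sigma(p^*)^{-1}u_j^*\le4m.$$

Under $p^*$, the positive part of $\log(Np_j^*)$ has mean at most $B+1$, and the quadratic form has mean at most $m$. By Markov's inequality, the good indices have mass at least $1/2$. Each has mass at most $e^{-B}/m$, so there are at least $2m$ of them.

The linear relations among $2m$ good vectors form a space of dimension at least $m$. The projection $P$ onto this space has some $P_{ii}\ge1/2$. The relation $Pe_i/P_{ii}$ reads

$$a_i=\sum_{j\ne i}c_ja_j,\qquad\|c\|\le1,\quad\|c\|_1\le\sqrt{2m},$$

where $c$ is supported on good indices.

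Put $\alpha=1/(22B)$ and $t=\alpha/\sqrt{2m}$. Note that $p_i^*\le\alpha$ and $1/N\le\alpha$. With $c^\pm$ the positive and negative parts of $c$, define the probability vectors

$$p^\pm=(p^*-p_i^*e_i+tc^\pm)/M^\pm,$$

where the normalizing constants $M^\pm$ lie in $[1-\alpha,1+\alpha]$. Both vectors vanish at $i$, and

$$M^+\bar a(p^+)-M^-\bar a(p^-)=ta_i.\tag{8}$$

We claim that $\Psi(p^\pm)\le\Psi^*+1$. First,

$$\Sigma(p^\pm)\preceq\frac1{1-\alpha}\Big(\Sigma(p^*)+t\sum_jc_j^\pm u_j^*(u_j^*)^T\Big).$$

The log-determinant thus increases by at most $2\alpha m+4\alpha m$, which contributes at most $6\alpha B$ to $\Psi$.

Next, $p^\pm$ is a mixture of $\tilde p=(p^*-p_i^*e_i)/(1-p_i^*)$ and $\hat c=c^\pm/\|c^\pm\|_1$, the latter being omitted if $c^\pm=0$. We have

$$D(\tilde p)\le\frac{D(p^*)+1/N}{1-\alpha}+2\alpha\le D(p^*)+3\alpha B.$$

Put $\sigma=\|c^\pm\|_1/\sqrt{2m}\le1$. The weight of $\hat c$ in the mixture is at most $2\alpha\sigma$, and

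$$D(\hat c)\le\log(N\|\hat c\|^2)\le6B+2\log(1/\sigma).$$

Convexity gives $D(p^\pm)\le D(\tilde p)+13\alpha B$. The total increase is at most $22\alpha B=1$, as claimed.

*Step 2: extracting one vector.* For $y\in\mathbb R^m$, define

$$V(y)=\min_{p:\,p_i=0}\Big\{\Psi(p)+\frac{\|y-\bar a(p)\|^2}{2\gamma}\Big\}\ \ge\Psi^*.$$

Fix $y$ and a minimizer $p$. Write $\bar a=\bar a(p)$, $\Sigma=\Sigma(p)$, $z=y-\bar a$, $u_j=a_j-\bar a$ and $q_j=u_j^T\Sigma^{-1}u_j$. We show that there are $j\ne i$ and $s\in(0,\tau]$ with

$$V(y-su_j)\le\begin{cases}V(y)+\tau^2m,&s=\tau,\\V(y)-\tau^2m,&s<\tau.\end{cases}\tag{9}$$

The entropy term forces $p_j>0$ for all $j\ne i$. Stationarity then says that $\log(Np_j)+\lambda q_j-\langle z,a_j\rangle/\gamma$ is the same for all these $j$.

For another probability vector $p'$ with $p'_i=0$, let $\sigma_l$ be the eigenvalues of $\Sigma^{-1}\Sigma(p')$. Put $\Gamma(p')=\sum_l(\sigma_l-1-\log\sigma_l)\ge0$. Bounding the covariance of $p'$ by its second moment about $\bar a$ gives

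$$\log\det\Sigma(p')\le\log\det\Sigma+\sum_j(p'_j-p_j)q_j-\Gamma(p').$$

Now expand the entropy and the quadratic term around $(p,z)$, and use stationarity. For any $z'$ and $y'=\bar a(p')+z'$, we obtain

$$V(y')\le V(y)+\frac{\langle z,y'-y\rangle}\gamma+\mathrm{KL}(p'\|p)+\frac{\|z'-z\|^2}{2\gamma}-\lambda\Gamma(p').\tag{10}$$

Let $g_j(s)=-s\langle z,u_j\rangle/\gamma+s^2q_j$. The $p$-average of $g_j(\tau)$ is at most $\tau^2m$, so we can choose $j\ne i$ with $g_j(\tau)\le\tau^2m$. By convexity, $g_j\le\tau^2m$ on $[0,\tau]$.

To move in the direction $-u_j$, we tilt $p$ exponentially. The function

$$\psi(h)=\log\sum_lp_le^{\langle h,u_l\rangle}+\gamma\|h\|^2/2$$

is smooth and strongly convex. Define $h(s)$ by $\nabla\psi(h(s))=-su_j$. Set $p_l^s\propto p_le^{\langle h(s),u_l\rangle}$ and $z^s=z+\gamma h(s)$. Then $\bar a(p^s)+z^s=y-su_j$, and

$$\mathrm{KL}(p^s\|p)+\frac{\|z^s-z\|^2}{2\gamma}=\psi^*(-su_j),\tag{11}$$

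where $\psi^*$ is the Legendre transform. As a function of $s$, (11) has value and slope zero at the origin. Its second derivative is $u_j^T\Sigma(p^s)^{-1}u_j$.

Take the largest $s\le\tau$ such that this second derivative is at most $2q_j$ throughout $[0,s]$. Then (11) is at most $s^2q_j$, and (10) gives

$$V(y-su_j)\le V(y)+\tau^2m-\lambda\Gamma(p^s).$$

If $s<\tau$, the second derivative equals $2q_j>0$ at $s$. Some $\sigma_l$ is then at most $1/2$, so $\Gamma(p^s)\ge\log2-1/2>1/6$. Since $\lambda=12\tau^2m$, this proves (9).

*Step 3: iteration.* Start from $y_0=\bar a(p^\pm)$, for which $V(y_0)\le\Psi^*+1\le\Psi^*+\Delta$. Apply Step 2 until $T$ steps with $s=\tau$ have been made. Because $V\ge\Psi^*$, there are at most $2T$ shorter steps. Throughout the process $V\le\Psi^*+2\Delta$, and hence $\|z\|\le2\sqrt{\gamma\Delta}$.

A step $y'=y-su_j$ can be rewritten as

$$y=\frac{y'+s(a_j+z)}{1+s}.$$

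Thus $y_0$ is within $2\sqrt{\gamma\Delta}$ of a convex combination of at most $3T$ extracted vectors and the final mean $\bar a$. The weight of this mean is at most $(1+\tau)^{-T}\le e^{-L/2}$.

By independent sampling (Maurey's argument), the final mean is within $T^{-1/2}$ of an average of $T$ vectors with indices other than $i$. So $y_0$ is within

$$\delta=e^{-L/2}T^{-1/2}+2\sqrt{\gamma\Delta}\le3Le^{-L/2}\sqrt{r/m}$$

of the span of $4T$ such vectors. Applying this to both signs in (8) puts $a_i$ within $3\delta/t\le CL^4r^{5/2}e^{-L/2}$ of the span of $8T$ others. □

Lemma 5 gives the converse in the following theorem.

**Theorem 2.** *Fix $\theta\in(0,1)$. Let $k\ge n^\theta$, and suppose that $\ell=\log(n/k)$ is sufficiently large in terms of $\theta$. For either type of $\ell_2$ bounded noise:*

*(a) For $m=\lceil20k\ell/\log\ell\rceil$, some matrix has tolerance at least $\frac1{12}\sqrt{m/n}$.*

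*(b) For $m\le ck\sqrt{\ell/\log^3\ell}$, where $c>0$ is an absolute constant, every matrix has tolerance at most $\ell^{-1/2}\sqrt{m/n}$.*

*Proof of Theorem 2.*

(a) Choose a prime $q\in[m/8,m/4]$ and put $d=\lceil1/\theta\rceil$. For large $\ell$, we have $d<q$ and $q^d\ge n$. Consider the vectors

$$q^{-1/2}\big(e^{2\pi\mathrm if(u)/q}\big)_{u\in\mathbb F_q},$$

where $f$ has degree at most $d$ and no constant term. They form a union of orthonormal bases, each obtained by varying the linear coefficient. By Weil's bound [19, Thm. 5.38], distinct vectors have inner product at most $(d-1)/\sqrt q$ in magnitude.

Take $n$ of these vectors from $\lceil n/q\rceil$ bases, and separate their real and imaginary parts. This gives a real matrix $B$ with at most $m/2$ rows, unit columns, and $\|B\|^2\le9n/m$. Correlating $Bv$ with each column shows that every $2k$-sparse $v$ obeys

$$\|v\|_\infty\le\|Bv\|+\frac d{\sqrt q}\|v\|_1\le\|Bv\|+\sigma\|v\|,\qquad\sigma=4d\sqrt{k/m}.\tag{12}$$

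Let $G$ have $m'=\lfloor m/2\rfloor$ rows and independent $N(0,1/m')$ entries. By [20, Prop. A.3], any $2k$ fixed columns have smallest singular value at most $\sigma$ with probability at most

$$\Big(\frac{e\sigma m'}{m'-2k+1}\Big)^{m'-2k+1}\le(2e\sigma)^{m'/2}.$$

The logarithm of the union bound over all such sets of columns is at most

$$2k(\ell+1)-(1-o(1))\frac m8\log\ell=-\big(\tfrac12-o(1)\big)k\ell.$$

Also, $\|G\|^2\le9n/m$ with probability tending to one. Fix $G$ with this norm bound and with $\|Gv\|\ge\sigma\|v\|$ for all $2k$-sparse $v$. Set

$$\Phi=\sqrt{\frac m{18n}}\begin{bmatrix}B\\G\end{bmatrix}.$$

Then $\|\Phi\|\le1$, so the rows are admissible and $\mathcal N(v)\ge\|\Phi v\|$ in both models. By (12),

$$\|v\|_\infty\le\|Bv\|+\|Gv\|\le6\sqrt{n/m}\,\|\Phi v\|.$$

Lemma 1 now gives (a).

(b) It suffices to treat sampling noise. Put $T=\lfloor(k-1)/8\rfloor$ and $L=4\log\ell$. For large $\ell$, we have $T\ge k/9\ge L$. If $m<T$, there is a $k$-sparse kernel vector and the tolerance is zero.

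Otherwise, take at least $n/2$ columns of norm at most $\sqrt{2m/n}$, and divide them by this number. For small enough $c$, the ratio $r=m/T$ satisfies

$$r\le\sqrt\ell,\qquad144L^3r^2\le\ell/2\le\log\frac n{2m}.$$

Lemma 5 produces a $k$-sparse $v$ with an entry equal to one and

$$\|\Phi v\|\le C(\log\ell)^4\ell^{-3/4}\sqrt{m/n}.$$

For large $\ell$, Lemma 1 gives (b). □

### 3.1. Interpretation of the Results

Part (a) comes within a factor of six of the largest possible tolerance while using $o(k\log(n/k))$ samples. A matrix with so few rows cannot have the restricted isometry property. The construction does not need it, because the incoherent rows reduce the effect of the $\ell_2$ error on each entry by the factor $\sigma$. The Gaussian rows may therefore be poorly conditioned. No efficient decoder is claimed for this matrix.

Part (b) shows that the number of samples per nonzero entry must still grow as a power of $\log(n/k)$. The two parts do not match, and the correct power between $1/2$ and $1$ remains open.

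## 4. REFERENCES

[1] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[3] G. Reeves and M. Gastpar, "Differences between observation and sampling error in sparse signal reconstruction," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2007.

[4] E. Arias-Castro and Y. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, 2011.

[5] V. Saligrama and M. Zhao, "Thresholded basis pursuit: An LP algorithm for achieving optimal support recovery for sparse and approximately sparse signals from noisy random measurements," arXiv:0809.4883.

[6] R. Roth, "Analog error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] L. Jacques, D. Hammond, and J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

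[8] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568, 2026.

[9] T. Ericson and L. Györfi, "Superimposed codes in $\mathbb R^n$," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[10] Z. Füredi and M. Ruszinkó, "An improved upper bound of the rate of Euclidean superimposed codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] W. Dai and O. Milenkovic, "Weighted superimposed codes and constrained integer compressed sensing," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[14] P. Wocjan and T. Beth, "New construction of mutually unbiased bases in square dimensions," *Quantum Inf. Comput.*, vol. 5, 2005.

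[15] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv preprint, 2022.

[16] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[17] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[18] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[19] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge Univ. Press, 1997.

[20] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.
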